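\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Problems that no linear perturbation makes simplicial]
{Strongly convex problems that no linear perturbation makes simplicial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A strongly convex $C^2$ problem with $m$ objectives and $n\ge m$ variables is known to become simplicial after almost every linear perturbation if $n\ge 2m-3$. We show that this bound is optimal up to an additive constant, even if we ask for only one perturbation and allow it to be arbitrarily large. Whenever $n\le 2m-24$, we construct a strongly convex quadratic problem such that no linear perturbation has its Pareto set homeomorphic to the $(m-1)$-simplex. More generally, if $k\ge2$ and $m\ge(k-1)\lceil n/k\rceil+6k$, we construct such a problem for which every linear perturbation has a Pareto optimum where the differential has rank at most $m-k$. For $n\ge m$, this condition on $m$ is within $6k$ of the limit imposed by transversality.
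\end{abstract}
\maketitle

\section{Introduction}

Let $m$ and $n$ be positive integers, and let $f=(f_1,\dots,f_m):\R^n\to\R^m$ be a mapping. The \emph{Pareto set} $X^*(f)$ consists of the points $x$ for which no $y$ satisfies both $f(y)\ne f(x)$ and $f_i(y)\le f_i(x)$ for all $i$. Its elements are the \emph{Pareto optima}, and its image under $f$ is the \emph{Pareto front}. Put
\[
\Delta^{m-1}=\Bigl\{w\in\R^m \Bigm| w_i\ge0,\ \sum_i w_i=1\Bigr\}.
\]
For a non-empty $I\subset\{1,\dots,m\}$, let $\Delta_I$ be the face of weights supported in $I$, and let $f_I=(f_i)_{i\in I}$. The problem of minimizing $f$ is \emph{simplicial} if $f|_{X^*(f)}$ is a topological embedding and some homeomorphism $\Delta^{m-1}\to X^*(f)$ takes each $\Delta_I$ onto $X^*(f_I)$. This is the $C^0$ simpliciality of \cite{HHIKT,HI}, which follows from $C^r$ simpliciality for any $r$.

We call $f$ \emph{strongly convex} if, for some $\alpha>0$, all the functions $f_i(x)-\frac\alpha2\|x\|^2$ are convex. For a strongly convex $C^1$ mapping and $w\in\Delta^{m-1}$, let $x^*(w)$ be the minimizer of $\sum_iw_if_i$. It is the only solution of $\sum_iw_i\nabla f_i(x)=0$. By \cite[Proposition~1]{HI}, the mapping $x^*:\Delta^{m-1}\to X^*(f)$ is a continuous surjection, and $f$ maps the Pareto set homeomorphically onto the Pareto front. (See \cite{MHI} for the non-differentiable case.) If $\rank df_x=m-1$ throughout $X^*(f)$, then the problem is simplicial \cite[Theorem~2]{HI}.

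Let $\mathcal L(\R^n,\R^m)$ denote the space of linear mappings. When there are enough variables, the rank condition can be achieved by adding such a mapping.

\begin{theorem}[\cite{HHIKT}]\label{thm:known}
Suppose that $n\ge m$ and $n\ge2m-3$. If $f:\R^n\to\R^m$ is a strongly convex $C^2$ mapping, then the problem of minimizing $f+\pi$ is simplicial for almost every $\pi\in\mathcal L(\R^n,\R^m)$.
\end{theorem}

Hamada and Ichiki \cite[Theorem~4]{HI} proved that one objective may be left unperturbed, and Ichiki \cite{Ichiki} refined the estimate of the exceptional set by means of Hausdorff measures. It is noted in \cite[Remark~4.4]{HHIKT} that the hypothesis on the dimensions cannot simply be omitted.

However, to make a given problem simplicial, one good perturbation is enough. A singularity which survives all small perturbations says nothing about large ones, and linear perturbations can move the minimizers of $f_1,\dots,f_m$ to any $m$ points. The only obstruction to the existence of a good perturbation that we know from earlier work is the obvious one: $\Delta^{m-1}$ does not embed in $\R^n$ if $n\le m-2$. For quadratic mappings with diagonal Hessian matrices there is indeed no other (Example~\ref{ex:diag}).

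Our first result shows that, nevertheless, about $2m$ variables are needed even for one perturbation. Let $\mathcal L_\ep(\R^n,\R^m)$ be the set of $C^1$ mappings whose components have $\ep$-Lipschitz gradients. It contains the whole of $\mathcal L(\R^n,\R^m)$ for every $\ep>0$.

\begin{theorem}\label{thm:main}
Suppose that $n\le2m-24$. Then there exist a strongly convex quadratic mapping $f:\R^n\to\R^m$ and $\ep>0$ with the following property. For every $\pi\in\mathcal L_\ep(\R^n,\R^m)$, the mapping $f+\pi$ is strongly convex, and neither its Pareto set nor its Pareto front is homeomorphic to $\Delta^{m-1}$. In particular, no linear perturbation makes the problem of minimizing $f$ simplicial.
\end{theorem}

The transversality theorem of \cite[Proposition~2]{HI} also controls larger drops of rank. Let $n\ge m\ge k$. The matrices of rank $m-k$ have codimension $k(n-m+k)$, and this exceeds $n$ exactly when
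\begin{equation}\label{eq:generic}
m<(k-1)\frac nk+k.
\end{equation}
Thus, under \eqref{eq:generic}, almost every linear perturbation of a strongly convex $C^2$ mapping has rank greater than $m-k$ everywhere. Our second result shows that, in the worst case, the best linear perturbation does little better than a generic one.

\begin{theorem}\label{thm:corank}
Let $k\ge2$ be an integer, and suppose that
\begin{equation}\label{eq:ours}
m\ge(k-1)\Bigl\lceil\frac nk\Bigr\rceil+6k.
\end{equation}
Then there exist a strongly convex quadratic mapping $f:\R^n\to\R^m$ and $\ep>0$ with the following property. For every $\pi\in\mathcal L_\ep(\R^n,\R^m)$, the mapping $g=f+\pi$ is strongly convex, and there are positive weights $w_i$ such that the minimizer $x$ of $\sum_iw_ig_i$ satisfies $\rank dg_x\le m-k$.
\end{theorem}

The right-hand sides of \eqref{eq:generic} and \eqref{eq:ours} differ by less than $6k$, whatever the value of $n$.

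Section~\ref{sec:ex} contains examples and remarks. After the lemmas of Section~\ref{sec:pre}, we prove Theorem~\ref{thm:corank} in Section~\ref{sec:proof}. Theorem~\ref{thm:main} is deduced from the case $k=2$ in Section~\ref{sec:top}.

\section{Examples and remarks on Theorems \ref{thm:main} and \ref{thm:corank}}\label{sec:ex}

We begin with two classes of problems for which a good perturbation does exist. The standard basis vectors are denoted by $e_1,e_2,\dots$.

\begin{example}\label{ex:diag}
Let $n\ge m-1\ge1$, and let $f_i$ be quadratic with Hessian matrix $H_i=\diag(H_{i1},\dots,H_{in})$, where $H_{ij}>0$. Perturb $f$ so that its gradients are $H_i(x-e_i)$ for $i<m$, and $H_mx$. We claim that the rank is $m-1$ at every point $x=x^*(w)$, so that the new problem is simplicial.

Every linear relation $u$ among the gradients at $x$, including $u=w$, satisfies
\begin{equation}\label{eq:diag}
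x_j\sum_iu_iH_{ij}=u_jH_{jj}\qquad(j<m).
\end{equation}
Hence, for $j<m$, we have $x_j>0$ if $w_j>0$, and $x_j=u_j=0$ if $w_j=0$. Suppose that $u\notin\R w$. After changing the sign of $u$ if necessary, the least of the ratios $u_i/w_i$ $(w_i>0)$ is attained at some $j<m$, and $u_m\ge0$ in case $w_m=0$. Then $u-(u_j/w_j)w$ is a non-zero, non-negative relation whose $j$-th entry vanishes. This contradicts \eqref{eq:diag}.
\end{example}

\begin{example}\label{ex:plane}
Every strongly convex quadratic mapping $\R^2\to\R^3$ has a linear perturbation which gives a simplicial problem. To see this, choose linear coordinates in which the Hessian matrices are $I$, $\diag(a,b)$ and $H=(H_{pq})$. Take $R$ with $|R|>|H_{12}|$ and $(a-b)RH_{12}\le0$, and perturb the gradients to
\[
x,\qquad (a(x_1-1),bx_2),\qquad Hx+Re_2.
\]
Suppose that they have rank at most $1$ at a Pareto optimum $x$. The first two give $x_2=0$ or $(a-b)x_1=a$. If $x_2=0$, then $H_{12}x_1+R=0$, so $|x_1|>1$. The first coordinates of the three gradients then have the same sign, and no convex combination vanishes. If $(a-b)x_1=a$, then the second gradient is $bx\ne0$, so the third is $-\lambda x$ with $\lambda\ge0$. This gives $x_1=RH_{12}/\det(H+\lambda I)$, whence $a\le0$. Both cases are impossible.
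\end{example}

\begin{remark}
Theorem~\ref{thm:main} goes beyond the obvious range $n\le m-2$ as soon as $m\ge23$. We do not claim that the constant $24$ is optimal, and we do not decide the range $2m-23\le n\le2m-4$ in general. Example~\ref{ex:plane} shows that $24$ cannot be replaced by $4$ for all $m$.
\end{remark}

\begin{remark}
Let $n=m\ge28$. Then $k=\lfloor\sqrt{m/7}\rfloor$ satisfies \eqref{eq:ours}. Hence there is a strongly convex quadratic mapping all of whose linear perturbations have a Pareto optimum of corank at least $\lfloor\sqrt{m/7}\rfloor$. By \eqref{eq:generic}, almost all of them have corank at most $\sqrt m$ everywhere.
\end{remark}

\begin{remark}
Here is the idea of the construction for $k=2$. The variables are divided into planes. Most of the objectives form a chain in which two consecutive ones share a plane, and the ratio of their weights turns their gradients in that plane. Thus each weight can solve one of the equations for a drop of rank. The planes are weakly coupled, so that a large displacement in one of them puts the others in a prescribed position. We show that every non-trivial perturbation produces such a displacement for suitable weights. We lose control of at most five planes in doing so, and eleven further objectives make up for the loss.
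\end{remark}

\section{Preliminaries for the proof of Theorem \ref{thm:corank}}\label{sec:pre}

Assume \eqref{eq:ours}, and set
\[
h=k-1,\qquad N=\lceil n/k\rceil,\qquad K=m-hN-1\ge6k-1.
\]
If $N\le5$, then $n\le5k\le m-k$, and Theorem~\ref{thm:corank} holds with $f_i(x)=\|x\|^2$ and $\ep=1$. From now on, let $N\ge6$.

We write $|\cdot|$ for the maximum norm and $\one$ for a vector whose entries are all $1$. Divide the coordinates of $\R^{kN}$ into $N$ consecutive \emph{blocks} of length $k$. The space $\R^n$ is obtained by deleting the last $kN-n<k$ coordinates. Whenever vectors or diagonal matrices defined in $\R^{kN}$ or $\R^k$ are used in $\R^n$ or in its last block, these coordinates are deleted. The $b$-th block of $x$ is $x_b$, and $\iota_b$ is the inclusion of that block.

First, we describe the model for a single block. Let $A=\diag(1,2,\dots,k)$ and $\Pi=\one^\perp\subset\R^k$. For $0\le r\le h$, put
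\[
v_r=ke_{r+1}-\one,\qquad a_r=-A^{-r}v_r.
\]
The vectors $v_0,\dots,v_h$ have sum $0$, and any $h$ of them form a basis of $\Pi$. For $\rho=(\rho_1,\dots,\rho_h)$ with positive entries, put $\rho_0=1$ and
\[
\xi(\rho)=\Bigl(\sum_{r=0}^h\rho_rA^r\Bigr)^{-1}\sum_{r=0}^h\rho_rA^ra_r,
\qquad y_r(\rho)=A^r(\xi(\rho)-a_r).
\]
Then $\xi(\one)=0$ and $y_r(\one)=v_r$.

\begin{lemma}\label{lem:block}
\textup{(1)} The differential of $\rho\mapsto(\ip{\one}{y_r(\rho)})_{0\le r<h}$ at $\rho=\one$ is invertible.

\textup{(2)} There is $\mu>0$ with the following property. For $1\le r\le h$ and any vector $c$ in one of the blocks of $\R^n$, there is $\theta\in\{1,\dots,k\}$ such that
\[
|\ip{Qa}{c}|\ge\mu|c|\ip{Qa}{a},\quad\text{where}\quad
a=a_r-a_0,\quad Q=\theta A^r(I+\theta A^r)^{-1}.
\]
Here $\ip{Qa}{a}>0$.
\end{lemma}

\begin{proof}
(1) Let $\dot\rho$ be in the kernel, and let $\dot\xi$ be the corresponding derivative of $\xi$. Then $\ip{\one}{A^r\dot\xi}=0$ for $r<h$. Differentiating the identity $\sum_r\rho_ry_r(\rho)=0$ gives
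\[
\sum_{r=1}^h\dot\rho_rv_r+\sum_{r=0}^hA^r\dot\xi=0.
\]
Pairing with $\one$, we get $\ip{\one}{A^h\dot\xi}=0$ as well. The vectors $A^r\one$ $(0\le r\le h)$ form an invertible Vandermonde matrix. Hence $\dot\xi=0$, and then $\dot\rho=0$.

(2) The first coordinate of $a$ is $k$, and the others are negative. The $p$-th coordinate of $Qa$ is that of $a$ multiplied by $p^r/(\theta^{-1}+p^r)$. The Cauchy matrix $\bigl(1/(\theta^{-1}+p^r)\bigr)_{1\le\theta,p\le k}$ is invertible, so the $k$ vectors $Qa$ span the block. Therefore $\max_\theta|\ip{Qa}{c}|/\ip{Qa}{a}$ is a norm of $c$. Only finitely many such norms occur.
\end{proof}

Next, we choose the vectors which will compensate for the uncontrolled blocks. A pair of sets $B\subset\{1,\dots,N\}$ and $S\subset\{1,\dots,K\}$ is \emph{admissible} if $(\#B,\#S)$ is $(5,K)$ or $(4,K-1)$.

\begin{lemma}\label{lem:phi}
There exist $\varphi_1,\dots,\varphi_K\in\R^{kN}$ satisfying the following.

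\textup{(1)} The matrix with columns $\varphi_1,\dots,\varphi_K,\one$ has no zero entry and no zero $2\times2$ minor.

\textup{(2)} For every admissible pair $(B,S)$, the span of $\{\varphi_\nu\}_{\nu\in S}$ projects onto the product of the blocks in $B$. For each $0\le r<h$, this span contains a vector with blocks $\lambda_{b,r}v_r$, where the number $\lambda_{b,r}$ is zero if and only if $b\in B$.
\end{lemma}

\begin{proof}
Let $E\subset\R^{kN}$ consist of the vectors with blocks $P(b)+R(b)\one$, where $P$ is a $\Pi$-valued polynomial of degree at most $5$ and $R$ is a real polynomial of degree at most $4$. Then $\dim E=6h+5=6k-1$. By interpolation, $E$ projects onto the product of any five blocks. For a set $C$ of five blocks and $0\le r<h$, let $\psi^{C,r}\in E$ be the non-zero vector with blocks $\prod_{j\in C}(b-j)\,v_r$.

Choose $(\varphi_\nu)\in E^K$ so that (1) holds, and so that $\varphi_1,\dots,\varphi_{6k-1}$ is a basis of $E$ in which no $\psi^{C,r}$ has a zero coordinate. This is possible because each requirement excludes only a proper algebraic subset of $E^K$.

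If $\#B=5$, the span in (2) is $E$, and we take the vectors $\psi^{B,r}$. If $\#B=4$, the span contains a hyperplane $E'$ of $E$ spanned by all but one of the basis vectors. No $\psi^{C,r}$ lies in $E'$. For $b\notin B$, the vector $\psi^{B\cup\{b\},0}$ vanishes on $B$, so $E'$ has the same projection to these blocks as $E$. Moreover, the vectors with blocks
\[
\ell(b)\prod_{j\in B}(b-j)\,v_r\qquad(\deg\ell\le1)
\]
form a plane in $E$, so a non-zero one lies in $E'$. Its factor $\ell$ cannot vanish at a block $b\notin B$, since the vector would then be a multiple of $\psi^{B\cup\{b\},r}$.
\end{proof}

Fix these vectors. For a set $B$ of blocks, let $P_B$ be the cube of all $\rho=(\rho_b)_{b\notin B}$ with $\rho_b=(\rho_{b,1},\dots,\rho_{b,h})\in[1/2,2]^h$. The next lemma produces an exact drop of rank from approximate information.

\begin{lemma}\label{lem:stable}
There is $\eta>0$ with the following property. Let $(B,S)$ be admissible. Let $Y_{b,r}$ $(b\notin B,\ 0\le r<h)$ and $\Psi_\nu$ $(\nu\in S)$ be continuous mappings $P_B\to\R^n$ such that
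\[
|Y_{b,r}(\rho)-\iota_by_r(\rho_b)|\le\eta,\qquad|\Psi_\nu(\rho)-\varphi_\nu|\le\eta
\]
for all $\rho$. Then, for some $\rho\in P_B$, the vectors $Y_{b,r}(\rho)$ and $\Psi_\nu(\rho)$ satisfy $h$ linearly independent linear relations.
\end{lemma}

\begin{proof}
There are finitely many admissible pairs, so we may fix one. We may also assume $n=kN$: otherwise append to $Y_{b,r}$ and $\Psi_\nu$ the deleted coordinates of $\iota_by_r(\rho_b)$ and $\varphi_\nu$.

Let $T(\rho)$ be the matrix with columns $\iota_by_r(\rho_b)$ and $\varphi_\nu$, and define
\[
\Theta(\rho,z^0,\dots,z^{h-1})=(T(\rho)z^0,\dots,T(\rho)z^{h-1})\in(\R^{kN})^h.
\]
By Lemma~\ref{lem:phi}(2), for each $r<h$ there is $\bar z^r\in\ker T(\one)$ whose entry at $(b,r)$ is $\lambda_{b,r}\ne0$ and whose entries at $(b,r')$, $r'\ne r$, vanish. These $h$ vectors are linearly independent.

We claim that $\Theta$ is a submersion at its zero $(\one,\bar z^0,\dots,\bar z^{h-1})$. Let $b\notin B$. Variations of the $z^r$ show that the image of $d\Theta$ contains $(\iota_b\Pi)^h$. A variation of $\rho_b$ contributes $(\lambda_{b,r}\iota_b\dot y_r)_{r<h}$. By Lemma~\ref{lem:block}(1), the image therefore contains $(\iota_b\R^k)^h$. Modulo these subspaces, variations of the coefficients of the $\varphi_\nu$ give everything else, by Lemma~\ref{lem:phi}(2). This proves the claim.

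Hence $\Theta$ has a continuous right inverse $\sigma$ on a closed ball $U$ about $0$, at all of whose values $\rho\in P_B$ and the $z^r$ are linearly independent. Define $\Theta'$ in the same way as $\Theta$, using the columns $Y_{b,r}$ and $\Psi_\nu$. If $\eta$ is small, then $u\mapsto u-\Theta'(\sigma(u))$ maps $U$ into itself. Brouwer's theorem gives a fixed point $u$, and $\Theta'(\sigma(u))=0$.
\end{proof}

For $1\le b\le N$ and $0\le r\le h$, put
\[
[b,r]=h(b-1)+r\in\{0,\dots,hN\}.
\]
We say that the block $b$ \emph{carries} the indices $[b,0],\dots,[b,h]$. Consecutive blocks carry exactly one common index, $[b,h]=[b+1,0]$, and other pairs of blocks carry none.

Let $\Lambda$ consist of one block or of two consecutive blocks. Let $V\subset\R^n$ be their product, and let $I_\Lambda$ be the set of indices they carry. For $\omega=(\omega_i)_{i\in I_\Lambda}$, let $D=D(\omega)$ be the diagonal operator on $V$ which equals $\sum_r\omega_{[b,r]}A^r$ on the block $b$. It is positive definite when all $\omega_i>0$.

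\begin{lemma}\label{lem:steer}
Let $\mathcal F$ be a finite subset of $V$.

\textup{(1)} Suppose that $v\in V$ is non-zero and that no $\psi\in\mathcal F$ has a zero coordinate. Then there are $\omega_i>0$ such that $\ip{\psi}{D^{-1}v}\ne0$ for all $\psi\in\mathcal F$.

\textup{(2)} Suppose that $v,\varphi\in V$ are linearly independent and that no matrix $(\psi,\varphi)$ with $\psi\in\mathcal F$ has a zero $2\times2$ minor. Then there are $\omega_i>0$ such that $\ip{\psi}{z}\ne0$ for all $\psi\in\mathcal F$, where
\[
z=D^{-1}v-\frac{\ip{\varphi}{D^{-1}v}}{\ip{\varphi}{D^{-1}\varphi}}D^{-1}\varphi.
\]
\end{lemma}

\begin{proof}
The diagonal entries $d_p$ of $D$ are linear forms in $\omega$. Those of one block are linearly independent, by the Vandermonde determinant. If there are two blocks, each $d_p$ involves a variable which does not occur in the other block. Hence any three or fewer of the $d_p$ are linearly independent.

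It follows that the rational functions $1/(d_pd_q)$, $p<q$, are linearly independent. Indeed, multiply a linear relation by $d_pd_q$ and evaluate at a point where only $d_p$ and $d_q$ vanish. The functions $1/d_p$ are linearly independent for the same reason. Now, with $p,q$ running over the coordinates of $V$,
\[
\ip{\psi}{D^{-1}v}=\sum_p\frac{\psi_pv_p}{d_p},\qquad
\ip{\varphi}{D^{-1}\varphi}\ip{\psi}{z}
=\sum_{p<q}\frac{(\psi_p\varphi_q-\psi_q\varphi_p)(v_p\varphi_q-v_q\varphi_p)}{d_pd_q}.
\]
In each case we have finitely many non-zero rational functions of $\omega$, and we choose a positive $\omega$ outside their zero sets.
\end{proof}

\section{Proof of Theorem \ref{thm:corank}}\label{sec:proof}

\subsection{The construction}
Fix $\tau>0$ so small that
\begin{equation}\label{eq:tau}
4k^h\tau<\mu\eta
\end{equation}
and that $\tau|\varphi_\nu|$ is less than the absolute value of every coordinate of $\varphi_\nu$, for all $\nu$. Let $s_b\in\R^n$ be the vector whose coordinates are $\tau$ on the block $b+2$ (modulo $N$) and $1$ elsewhere. By Lemma~\ref{lem:phi}(1) and the choice of $\tau$, no matrix $(s_b,\varphi_\nu)$ has a zero $2\times2$ minor.

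In this section the objectives are numbered from $0$ to $m-1=hN+K$. For $\delta>0$, put $L_{b,r}x=x_b-\delta\ip{s_b}{x}a_r$, and define convex quadratic forms by
\begin{align*}
q^\delta_i(x)&=\frac12\sum_{[b,r]=i}\ip{A^rL_{b,r}x}{L_{b,r}x}&&(0\le i\le hN),\\
q^\delta_{hN+\nu}(x)&=\frac12\ip{\varphi_\nu}{x}^2&&(1\le\nu\le K).
\end{align*}
The sum is over the one or two pairs $(b,r)$ with $[b,r]=i$.

\begin{proposition}\label{prop}
The following holds for all sufficiently small $\delta>0$. Let $g:\R^n\to\R^m$ be a strongly convex $C^1$ mapping such that every $\nabla(g_i-q_i^\delta)$ is $\delta^3$-Lipschitz. Then there are positive weights $w_i$ such that the minimizer $x$ of $\sum_iw_ig_i$ satisfies $\rank dg_x\le m-k$.
\end{proposition}

To deduce Theorem~\ref{thm:corank}, fix such a $\delta$ and put
\[
f_i(x)=q_i^\delta(x)+\frac{\delta^3}4\|x\|^2,\qquad\ep=\frac{\delta^3}4.
\]
For $\pi\in\mathcal L_\ep(\R^n,\R^m)$, the gradient of $f_i+\pi_i$ is strongly monotone with constant $\delta^3/4$, and that of $f_i+\pi_i-q_i^\delta$ is $\delta^3$-Lipschitz. Thus Proposition~\ref{prop} applies to $f+\pi$.

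We prove Proposition~\ref{prop} by contradiction. For the rest of this section, suppose that there are counterexamples $g=g^\delta$ for a sequence $\delta\to0$. All limits are taken along this sequence.

\subsection{Normalization}
The mapping $x\mapsto\bigl((\nabla g_{[b,0]}(x))_b\bigr)_{b=1}^N$ of $\R^n$ differs from the identity by a mapping with Lipschitz constant $O(\delta)$. For small $\delta$ it has a zero, by the contraction principle. Translations preserve the hypotheses, so we may assume that this zero is the origin. Define $c^\delta_{b,r}$, $\beta^\delta_i$ and $\alpha^\delta_\nu$ by
\begin{gather*}
c^\delta_{b,r}=-A^{-r}(\nabla g_{[b,r]}(0))_b,\qquad
\alpha^\delta_\nu=\delta\nabla g_{hN+\nu}(0),\\
\delta\beta^\delta_i=\nabla g_i(0)+\sum_{[b,r]=i}L_{b,r}^{\mathsf T}A^rc^\delta_{b,r}\qquad(0\le i\le hN).
\end{gather*}
Then $c^\delta_{b,0}=0$. Since $L_{b,r}^{\mathsf T}u=\iota_bu-\delta\ip{u}{a_r}s_b$, the components of $\beta_i^\delta$ on the blocks carrying $i$ are $O(|c^\delta|)$. The hypothesis on $g$ gives
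\begin{align}
\nabla g_i(x)&=\sum_{[b,r]=i}L_{b,r}^{\mathsf T}A^r(L_{b,r}x-c^\delta_{b,r})+\delta\beta^\delta_i+O(\delta^3|x|),\label{eq:grad1}\\
\nabla g_{hN+\nu}(x)&=\ip{\varphi_\nu}{x}\varphi_\nu+\delta^{-1}\alpha^\delta_\nu+O(\delta^3|x|).\label{eq:grad2}
\end{align}

The vector $(c^\delta,\beta^\delta,\alpha^\delta)$ is non-zero. Otherwise $dg_0=0$, the origin minimizes every weighted sum, and $g$ is not a counterexample. Replacing $g(x)$ by $\lambda^{-2}g(\lambda x)$, where $\lambda>0$, gives another counterexample and divides this vector by $\lambda$. We may therefore assume that it has norm $1$ and, after passing to a subsequence, that
\[
(c^\delta,\beta^\delta,\alpha^\delta)\longrightarrow(c,\beta,\alpha)\ne0.
\]
We have $c_{b,0}=0$ for all $b$. If $c=0$, then each $\beta_i$ vanishes on the blocks carrying $i$.

\subsection{A family of weights}
Choose $\Lambda$ and positive numbers $\omega_i$ $(i\in I_\Lambda)$, with $V$ and $D$ as in Section~\ref{sec:pre}, and choose $t>0$. Put $w_i=\delta^2\omega_i/t$ for $i\in I_\Lambda$. Next choose a \emph{source} of one of the following three types. It specifies one or two further weights, a set $J\subset\{0,\dots,hN\}$ which is required to be disjoint from $I_\Lambda$, and an affine mapping $\Gamma:V\to V$. We write $u|_V$ for the component of $u$ in $V$.
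\begin{enumerate}
\item[(i)] For some $\nu$, put $w_{hN+\nu}=\delta^2$, $J=\emptyset$ and
$\Gamma(X)=(\ip{\varphi_\nu}{X}\varphi_\nu+\alpha_\nu)|_V$.
\item[(ii)] For some $i$, put $w_i=1$, $J=\{i\}$ and $\Gamma(X)=\beta_i|_V$.
\item[(iii)] For some block $j$, some $r\ge1$ and some $\theta>0$, put $w_{[j,0]}=1$, $w_{[j,r]}=\theta$ and $J=\{[j,0],[j,r]\}$. With $a$ and $Q$ as in Lemma~\ref{lem:block}(2), put
\[
\Gamma(X)=\Bigl(\beta_{[j,0]}+\theta\beta_{[j,r]}
+\bigl(\ip{Qa}{a}\ip{s_j}{X}+\ip{Qa}{c_{j,r}}\bigr)s_j\Bigr)\Big|_V.
\]
\end{enumerate}
The linear part of $\Gamma$ is positive semidefinite. Hence there is a unique $X_0\in V$ with
\begin{equation}\label{eq:limit}
t^{-1}DX_0+\Gamma(X_0)=0.
\end{equation}

Finally, choose an admissible pair $(B,S)$ such that $B$ contains every block carrying an index of $I_\Lambda\cup J$. For $\rho\in P_B$, put $\rho_b=\one$ for $b\in B$, and define $\hat w_0,\dots,\hat w_{hN}$ by
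\[
\hat w_0=1,\qquad\hat w_{[b,r]}=\rho_{b,r}\hat w_{[b,0]}\quad(1\le r\le h).
\]
The weights not yet specified are $w_i=\sqrt\delta\,\hat w_i$ for $i\le hN$, and $w_i=\delta^3$ for $i>hN$. All the weights are positive and continuous in $\rho$. The choices of $\Lambda$, $\omega$, $t$, the source and $(B,S)$ do not depend on $\delta$.

\begin{lemma}\label{lem:criterion}
Suppose that these choices satisfy the following conditions.
\begin{enumerate}
\item[(A)] $\eta\,|\ip{s_b}{X_0}|>4k^h|c|$ for every $b\notin B$.
\item[(B)] For every $\nu\in S$, some non-zero multiple of $\ip{\varphi_\nu}{X_0}\varphi_\nu+\alpha_\nu$ is at distance less than $\eta$ from $\varphi_\nu$ in the maximum norm.
\end{enumerate}
Then, for all small $\delta$ in the sequence, there is $\rho\in P_B$ such that the minimizer $x$ of $\sum_iw_ig_i$ satisfies $\rank dg_x\le m-k$.
\end{lemma}

\begin{proof}
The minimizer $x$ depends continuously on $\rho$. All estimates below are uniform in $\rho\in P_B$. Put
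\begin{gather*}
X=\delta x|_V,\qquad Z=1+|X|+\max_{b\notin\Lambda}|x_b|,\\
\zeta_{b,r}=\ip{s_b}{X}a_r+c^\delta_{b,r},\qquad
F_{b,r}=w_{[b,r]}A^r(L_{b,r}x-c^\delta_{b,r}).
\end{gather*}
Since $\delta x=X+O(\delta Z)$, we have
\begin{equation}\label{eq:F}
F_{b,r}=w_{[b,r]}\bigl(A^r(x_b-\zeta_{b,r})+O(\delta Z)\bigr).
\end{equation}
In particular, $F_{b,r}=O(w_{[b,r]}Z)$ for $b\notin\Lambda$, while
\begin{equation}\label{eq:FV}
F_{b,r}=\delta t^{-1}\omega_{[b,r]}A^rX_b+O(\delta^2Z)\qquad(b\in\Lambda).
\end{equation}
The weights are bounded, so \eqref{eq:grad1} and \eqref{eq:grad2} become
\begin{align}
w_i\nabla g_i(x)&=\sum_{[b,r]=i}\bigl(\iota_bF_{b,r}-\delta\ip{F_{b,r}}{a_r}s_b\bigr)
+\delta w_i\beta^\delta_i+O(\delta^2Z),\label{eq:g1}\\
\delta\nabla g_{hN+\nu}(x)&=\ip{\varphi_\nu}{X}\varphi_\nu+\alpha^\delta_\nu+O(\delta Z).\label{eq:g2}
\end{align}

First, we locate $x_b$ for $b\notin\Lambda$. Recall that $w_{hN+\nu}\le\delta^2$. The $b$-th block of the equation $\sum_iw_i\nabla g_i(x)=0$ therefore gives
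\begin{equation}\label{eq:balance}
\sum_{r=0}^hF_{b,r}=O(\delta Z)\qquad(1\le b\le N).
\end{equation}
A block $b\notin\Lambda$ carries at most one index of $I_\Lambda$. Thus at least one of its weights is bounded below by a constant times $\sqrt\delta$. By \eqref{eq:F} and \eqref{eq:balance},
\begin{equation}\label{eq:xb}
x_b=\Bigl(\sum_rw_{[b,r]}A^r\Bigr)^{-1}\sum_rw_{[b,r]}A^r\zeta_{b,r}+O(\sqrt\delta Z)
\qquad(b\notin\Lambda).
\end{equation}
Each coordinate of the main term is a convex combination of the corresponding coordinates of the $\zeta_{b,r}$. Hence $Z=O(1+|X|)$ for small $\delta$.

Second, we show that $X\to X_0$. If $[b,r]\notin J$, then $F_{b,r}=O(\sqrt\delta Z)$. By \eqref{eq:balance}, this estimate holds for all $r$ whenever $b$ carries at most one index of $J$. The only remaining block is the block $j$ of a source of type (iii). There, \eqref{eq:xb} gives
\[
x_j=(I+\theta A^r)^{-1}(\zeta_{j,0}+\theta A^r\zeta_{j,r})+o(Z).
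\]
Since $c^\delta_{j,0}=0$, it follows that
\[
F_{j,0}=Q\bigl(\ip{s_j}{X}a+c_{j,r}\bigr)+o(Z),\qquad F_{j,r}=-F_{j,0}+o(Z),
\]
and so
\[
-\ip{F_{j,0}}{a_0}-\ip{F_{j,r}}{a_r}=\ip{Qa}{a}\ip{s_j}{X}+\ip{Qa}{c_{j,r}}+o(Z).
\]
Now take the $V$-component of $\sum_iw_i\nabla g_i(x)=0$ and divide by $\delta$. For each type of source, \eqref{eq:FV}--\eqref{eq:g2} and the estimates just obtained yield
\[
t^{-1}DX+\Gamma(X)=o(1+|X|).
\]
Comparing with \eqref{eq:limit}, we conclude that $X\to X_0$ and that $Z$ is bounded.

Finally, we apply Lemma~\ref{lem:stable}. For $b\notin B$, put
\[
G_{b,0}=\sum_{i\le[b,0]}w_i\nabla g_i(x),\qquad
G_{b,r}=w_{[b,r]}\nabla g_{[b,r]}(x)\quad(0<r<h).
\]
Then $G_{b,r}=\iota_bF_{b,r}+O(\delta)$ for $0\le r<h$, by \eqref{eq:g1}. For $r=0$ we use here that the sum includes all indices carried by the blocks before $b$, whose contributions are $O(\delta)$ by \eqref{eq:balance}. The weights carried by $b$ are of order $\sqrt\delta$ and are proportional to $(1,\rho_b)$. Thus, by \eqref{eq:F} and \eqref{eq:xb},
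\[
\bigl|w_{[b,r]}^{-1}G_{b,r}-\ip{s_b}{X_0}\,\iota_by_r(\rho_b)\bigr|\le2k^h|c|+o(1).
\]
By (A), the mappings $Y_{b,r}=G_{b,r}/(w_{[b,r]}\ip{s_b}{X_0})$ satisfy the hypothesis of Lemma~\ref{lem:stable} for small $\delta$. By (B) and \eqref{eq:g2}, so do suitable non-zero constant multiples $\Psi_\nu$ of $\delta\nabla g_{hN+\nu}(x)$, $\nu\in S$. Hence, for some $\rho$, these vectors satisfy $h$ independent linear relations.

Each $Y_{b,r}$ and $\Psi_\nu$ was defined as a combination $\sum_iu_i\nabla g_i(x)$. The coefficient vectors $u$ are linearly independent, because the largest indices in their supports are distinct. They all have $u_{hN}=0$. We thus obtain $h$ independent relations among the $\nabla g_i(x)$ which do not involve $\nabla g_{hN}(x)$. The relation $\sum_iw_i\nabla g_i(x)=0$ does involve it. Therefore $\rank dg_x\le m-h-1=m-k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
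It remains to make choices satisfying (A) and (B), since Lemma~\ref{lem:criterion} then contradicts the definition of $g^\delta$. There are four cases.

\smallskip
\emph{Case 1: $\alpha_\nu\notin\R\varphi_\nu$ for some $\nu$.}
The ratio of the coordinates of $\alpha_\nu$ to those of $\varphi_\nu$ is not constant. Hence it is not constant on some pair $\Lambda=\{l,l+1\}$ of consecutive blocks. Take the source of type (i) with this $\nu$. Let $S=\{1,\dots,K\}\setminus\{\nu\}$, and let $B$ be a set of four blocks containing $\Lambda$ and its neighbors. Choose $\omega$ by Lemma~\ref{lem:steer}(2), with $v=\alpha_\nu|_V$ and $\varphi=\varphi_\nu|_V$, and with $\mathcal F$ consisting of all $s_b|_V$ and all $\varphi_{\nu'}|_V$, $\nu'\in S$. The solution of \eqref{eq:limit} is
\[
X_0=-t\Bigl(D^{-1}v-\frac{t\ip{\varphi}{D^{-1}v}}{1+t\ip{\varphi}{D^{-1}\varphi}}D^{-1}\varphi\Bigr).
\]
Thus $X_0/t\to-z$ as $t\to\infty$. All the numbers $|\ip{s_b}{X_0}|$ and $|\ip{\varphi_{\nu'}}{X_0}|$, $\nu'\in S$, tend to infinity. Hence (A) and (B) hold for large $t$.

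\smallskip
In the other three cases, $\Lambda$ is a single block and $S=\{1,\dots,K\}$. We specify a non-zero $v\in V$ and choose $\omega$ by Lemma~\ref{lem:steer}(1) so that
\begin{equation}\label{eq:nonzero}
\ip{s_b}{D^{-1}v}\ne0,\qquad\ip{\varphi_\nu}{D^{-1}v}\ne0\qquad\text{for all $b$ and $\nu$}.
\end{equation}

\emph{Case 2: some $\beta_i$ is non-zero on a block $l$ which does not carry $i$.}
Take $\Lambda=\{l\}$, the source of type (ii) with this $i$, and $v=\beta_i|_V$. Let $B$ be a set of five blocks containing $l$, its neighbors and the one or two blocks carrying $i$. Then $X_0=-tD^{-1}v$. By \eqref{eq:nonzero}, conditions (A) and (B) hold for large $t$.

\smallskip
Suppose now that neither case occurs. Then each $\beta_i$ vanishes outside the blocks carrying $i$, and $\alpha_\nu=\gamma_\nu\varphi_\nu$ for some numbers $\gamma_\nu$. Condition (B) holds provided that
\begin{equation}\label{eq:B}
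\ip{\varphi_\nu}{X_0}+\gamma_\nu\ne0\qquad\text{for all }\nu.
\end{equation}

\emph{Case 3: $c\ne0$.}
Choose $(j,r)$ with $|c_{j,r}|=|c|$. Then $r\ge1$. Choose $\theta$ for $c_{j,r}$ by Lemma~\ref{lem:block}(2), and take the corresponding source of type (iii). Reading block numbers modulo $N$, put $\Lambda=\{j+2\}$ and $B=\{j-1,\dots,j+3\}$. The blocks $j$ and $j+2$ carry no common index. Hence $J\cap I_\Lambda=\emptyset$, and the terms $\beta_{[j,0]}$ and $\beta_{[j,r]}$ in $\Gamma$ vanish on $V$. With $v=s_j|_V=\tau\one$, we get
\[
X_0=-\frac{t\ip{Qa}{c_{j,r}}}{1+t\ip{Qa}{a}\ip{v}{D^{-1}v}}\,D^{-1}v.
\]
The scalar factor is strictly monotone in $t$. By \eqref{eq:nonzero}, condition \eqref{eq:B} therefore fails for only finitely many $t$. For $b\ne j$ we have $s_b|_V=v/\tau$, and hence, by \eqref{eq:tau},
\[
\lim_{t\to\infty}|\ip{s_b}{X_0}|=\frac{|\ip{Qa}{c_{j,r}}|}{\tau\ip{Qa}{a}}
\ge\frac{\mu|c|}\tau>\frac{4k^h|c|}\eta.
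\]
Thus (A) and (B) hold for large $t$.

\smallskip
\emph{Case 4: $c=0$.}
Now $\beta_i$ also vanishes on the blocks carrying $i$, so $\beta=0$. Since $(c,\beta,\alpha)\ne0$, some $\gamma_\nu$ is non-zero. Take the source of type (i) with this $\nu$, and put $\Lambda=\{1\}$, $B=\{1,\dots,5\}$ and $v=\varphi_\nu|_V$. Then
\[
X_0=-\frac{t\gamma_\nu}{1+t\ip{v}{D^{-1}v}}\,D^{-1}v.
\]
Since $c=0$, condition (A) follows from \eqref{eq:nonzero} for every $t>0$. As in Case~3, condition \eqref{eq:B} fails for only finitely many $t$.

This proves Proposition~\ref{prop}, and with it Theorem~\ref{thm:corank}.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:top}

If $n\le2m-24$, then \eqref{eq:ours} holds with $k=2$. The Pareto front of a strongly convex $C^1$ mapping is homeomorphic to its Pareto set. Hence Theorem~\ref{thm:main} follows from Theorem~\ref{thm:corank} and the next lemma.

\begin{lemma}
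Let $g:\R^n\to\R^m$ be a strongly convex $C^1$ mapping. Suppose that $\rank dg_x\le m-2$ at $x=x^*(w)$, where all entries of $w\in\Delta^{m-1}$ are positive. Then $X^*(g)$ is not homeomorphic to $\Delta^{m-1}$.
\end{lemma}

\begin{proof}
The fiber of $x^*$ over $y\in X^*(g)$ is the non-empty compact convex set
\[
\Bigl\{u\in\Delta^{m-1}\Bigm|\sum_iu_i\nabla g_i(y)=0\Bigr\}.
\]
The fiber over $x$ is $\Delta^{m-1}\cap H$, where $H$ is an affine subspace of the hyperplane $\sum_iu_i=1$. It passes through $w$ and has dimension $d=m-1-\rank dg_x\ge1$. If $d=m-1$, then $X^*(g)$ is a point, and we are done.

Let $d\le m-2$. Radial retraction onto a small ball about the interior point $w$ preserves the complement of $H$. It shows that $\Delta^{m-1}\setminus H$ is homotopy equivalent to the sphere $S^{m-2-d}$. We use the Vietoris--Begle theorem \cite[Chapter~6, Section~9]{Spanier}: a closed continuous surjection between paracompact Hausdorff spaces, whose fibers have zero reduced Alexander cohomology, induces isomorphisms in Alexander cohomology. It applies to
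\[
x^*:\Delta^{m-1}\setminus H\longrightarrow X^*(g)\setminus\{x\},
\]
which is the restriction of a closed mapping to a full preimage. Hence $X^*(g)\setminus\{x\}$ has non-zero reduced cohomology in degree $m-2-d<m-2$. But the complement of a point in $\Delta^{m-1}$ is either contractible or homotopy equivalent to $S^{m-2}$.
\end{proof}

\end{document}
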